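# Minimax-Optimal Non-convex Online Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online meta-learning asks a learner to keep pace with the best fixed meta-learner over a stream of tasks. For non-convex losses this is at least as hard as offline training. Earlier analyses either bound gradients instead of losses, or use an offline solver and lose polynomial factors in the dimension. We show that an offline solver suffices for the optimal regret. On any compact $\mathcal K\subset\mathbb R^d$, one Gaussian-perturbed offline problem per round gives regret $2L\,\omega(\mathcal K)\sqrt T$ against arbitrary $L$-Lipschitz losses, where $\omega$ is the Gaussian width. For every $\mathcal K$ and $T\ge d$, no learner does better by more than a universal constant factor. More generally, we determine the minimax regret on every compact metric space at every horizon. For non-convex models under cross-entropy or squared loss, two offline problems with Fourier perturbations give regret $O(d\log T)$. Learners limited to linear perturbations and $2^d$ queries suffer $\Omega(\sqrt T)$.

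## 1. Introduction

A deep network that must learn from a handful of examples depends on what it has retained from earlier tasks. Meta-learning methods such as MAML [1] store that experience in an initialization, from which a few gradient steps fit a new task.

When tasks arrive in sequence, online learning supplies the yardstick. A learner that chooses $w_t\in\mathcal K$ and then meets the loss $\ell_t$ has regret
$$
\mathrm{Regret}_T=\sum_{t=1}^T\ell_t(w_t)-\min_{w\in\mathcal K}\sum_{t=1}^T\ell_t(w).\tag{1}
$$
Finn et al. [2] proved that Follow the Meta Leader, which retrains on all past tasks, has logarithmic regret under strong convexity. To cover neural networks, Zhuang et al. [3] replaced (1) by the local regret of [4] and gave an algorithm that is robust to its hyperparameters. They left (1) aside because making it sublinear would solve offline non-convex optimization.

It remains to ask how small (1) can be for a learner that is able to train offline. Agarwal et al. [6] showed that Follow the Perturbed Leader [5] attains $O(\mathrm{poly}(d)T^{2/3})$. Suggala and Netrapalli [7] improved this to $O(d^{3/2}\sqrt T)$, and Charikar et al. [8] made the method adapt to curvature. Without computational limits, better bounds follow from exponential weights [13] or from chaining [10, 11]; see [12] for general metric spaces. An offline solver need not deliver such bounds: for unstructured experts, the computational gap is exponential [9].

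We close the gap for Lipschitz losses. Sections 2 and 3 set up the problem. Section 4 proves the Gaussian-width bound, which replaces $d^{3/2}$ by $\sqrt d$ on the Euclidean ball and by $\sqrt{\log d}$ on the $\ell_1$ ball. It also gives a self-tuned algorithm, a small-loss bound, and logarithmic regret in the sense of (1) for non-convex models. Section 5 shows that the Gaussian width is the right answer on each domain separately, and that linear perturbations cannot give the logarithmic rate. Section 6 concludes.

**Notation.** Norms are Euclidean, $g$ is a standard Gaussian vector, and $c,C>0$ are universal constants. We write $F_t=\ell_1+\dots+\ell_t$ and $F_0=0$. The symbol $\mathbb E_t$ denotes expectation over the learner's randomness in round $t$, given the past and the task of that round.

## 2. Background

Algorithm 1 recalls the protocol of [2].

> **Algorithm 1: Online Meta-Learning.** For $t=1,2,\dots$:
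> 1. Choose a meta-learner $w_t\in\mathcal K$.
> 2. Receive training data $\mathcal D_t^{tr}$ and form the adapted model $U(w_t,\mathcal D_t^{tr})$.
> 3. Receive test data $\mathcal D_t^{ts}$ and pay $\ell_t(w_t)$, where $\ell_t(w)=\ell(U(w,\mathcal D_t^{tr}),\mathcal D_t^{ts})$.

After round $t$ the learner holds the data, so it knows the whole function $\ell_t$. Suppose $U$ is one gradient step of size $\alpha$, and the base loss is $L_0$-Lipschitz and $\beta_0$-smooth with an $H$-Lipschitz Hessian. Then $\ell_t$ is $(1+\alpha\beta_0)L_0$-Lipschitz and $(\alpha L_0H+(1+\alpha\beta_0)^2\beta_0)$-smooth [3, Lemma 1]. We place our assumptions directly on $\ell_t$, so other adapters are covered too.

## 3. Problem Formulation

A learner that stays at a common stationary point of the losses has zero local regret, although (1) may grow linearly. We therefore keep (1). The set $\mathcal K$ is compact with at least two points, and need not be convex. The environment may choose $\ell_t$ using everything that happened before round $t$.

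Fix a continuous one-to-one map $\phi:\mathcal K\to\mathbb R^m$. An *offline oracle* takes a sum $F$ of observed losses and a vector $v$, and returns a minimizer of $F(w)-\langle v,\phi(w)\rangle$ over $\mathcal K$. Our main case is $\phi(w)=w$, which is the oracle of [6, 7]. Define
$$
\omega=\mathbb E\max_{w\in\mathcal K}\langle g,\phi(w)\rangle .
$$
For $\phi(w)=w$ this is the Gaussian width $\omega(\mathcal K)$. Restricting the maximum to two points shows that
$$
\operatorname{diam}\phi(\mathcal K)\le\sqrt{2\pi}\,\omega.\tag{2}
$$

Our benchmark is $\mathcal V_T(\mathcal K)$, the smallest worst-case expected regret of any learner against $1$-Lipschitz losses, with no limit on computation. For $L$-Lipschitz losses the benchmark is $L\mathcal V_T(\mathcal K)$.

## 4. Algorithm & Theoretical Guarantees

### 4.1 Perturbing the Meta Leader

For $s\ge0$, let
$$
V_s(F,g)=\min_{w\in\mathcal K}\{F(w)-s\langle g,\phi(w)\rangle\},\qquad \Phi_s(F)=\mathbb E\,V_s(F,g).
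$$

> **Algorithm 2: Follow the Perturbed Meta Leader.** For $t=1,2,\dots$:
> 1. Draw a fresh $g_t\sim N(0,I_m)$.
> 2. Play a minimizer $w_t$ of $F_{t-1}(w)-s_t\langle g_t,\phi(w)\rangle$, and observe $\ell_t$.
> 3. In the *fixed* version, keep $s_t=s$ throughout. In the *self-tuned* version, start from $s_1=0$ and set
> $$\delta_t=\ell_t(w_t)-V_{s_t}(F_t,g_t)+V_{s_t}(F_{t-1},g_t),\qquad s_{t+1}=s_t+\delta_t/\omega .$$

The fixed version calls the oracle once per round, and the self-tuned version calls it twice. The tuning rule is modeled on AdaHedge [17]. It needs neither the horizon nor any constant of the losses.

### 4.2 Regret Analysis

**Assumption 1.** There are numbers $L_t$ with $|\ell_t(x)-\ell_t(y)|\le L_t\|\phi(x)-\phi(y)\|$ for all $x,y\in\mathcal K$.

**Theorem 1.** *Under Assumption 1, Algorithm 2 has the following guarantees.*

*(a) If $L_t\le L$ for all $t$, and the oracle has additive error at most $\zeta\ge0$, the fixed version with $s=L\sqrt T$ satisfies*
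$$\mathbb E\,\mathrm{Regret}_T\le 2L\omega\sqrt T+\zeta T.$$

*(b) For every $T$, the self-tuned version satisfies $\mathbb E\,\mathrm{Regret}_T\le6\omega\big(\sum_{t\le T}L_t^2\big)^{1/2}$.*

*(c) Suppose also that $\mathcal K$ is convex, $\phi(w)=w$, and $F_t$ is $\mu_t$-strongly convex for $T_0<t\le T$. Then the self-tuned version satisfies*
$$\mathbb E\,\mathrm{Regret}_T\le6\omega\Big(\sum_{t\le T_0}L_t^2\Big)^{1/2}+4\sum_{t=T_0+1}^T\frac{L_t^2}{\mu_t}.$$

The bound of [7] is $O(d^{3/2}DG\sqrt T)$ for $\ell_\infty$-diameter $D$ and $\ell_1$-Lipschitz constant $G$. Part (a) is never worse, since one can take $L=\sqrt d\,G$ and $\omega(\mathcal K)\le dD$. Part (c) gives an interpolation of the kind introduced in [8]. With $T_0=0$ and $\mu_t=\mu t$, it recovers the dimension-free logarithmic rate of [2].

The proof rests on two lemmas, both proved in the Appendix.

**Lemma 1.** *If $0\le s_1\le\dots\le s_T$, then $\sum_{t=1}^T[\Phi_{s_t}(F_t)-\Phi_{s_t}(F_{t-1})]\le\min F_T+s_T\omega$.*

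For $s>0$ and continuous $F$, the minimizer $w_g$ in $V_s(F,g)$ is almost surely unique (Appendix A.2). Define
$$\Gamma_s(F,\ell)=\mathbb E\,\ell(w_g)-\Phi_s(F+\ell)+\Phi_s(F).$$

**Lemma 2.** *If $|\ell(x)-\ell(y)|\le L\|\phi(x)-\phi(y)\|$ on $\mathcal K$, then $\Gamma_s(F,\ell)\le L^2\omega/(2s)$ for every continuous $F$.*

Whereas [7] tracks the minimizer coordinate by coordinate, we bound the curvature of $\Phi_s$ along any Lipschitz function by its total curvature along linear ones. Gaussian integration by parts bounds the latter by $\omega/s$. This last step goes back to the analysis of linear losses by Abernethy et al. [14]. Gaussian perturbations were also used recently for classification with stochastic or smoothed inputs [15, 16].

*Proof of Theorem 1.* (a) Evaluating the objective at $w_t$ gives
$$V_s(F_{t-1}-\ell_t,g_t)\le V_s(F_{t-1},g_t)+\zeta-\ell_t(w_t).$$
Therefore
$$
\begin{aligned}
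\mathbb E_t\ell_t(w_t)&\le\zeta+\Phi_s(F_{t-1})-\Phi_s(F_{t-1}-\ell_t)\\
&=\zeta+\Phi_s(F_t)-\Phi_s(F_{t-1})+\Gamma_s(F_{t-1},\ell_t)+\Gamma_s(F_{t-1},-\ell_t).
\end{aligned}
$$
By Lemmas 1 and 2, the expected regret is at most $\zeta T+s\omega+TL^2\omega/s$. Substituting $s=L\sqrt T$ proves (a).

(b) Let $w_t^+$ attain $V_{s_t}(F_t,g_t)$. Comparing the two minimization problems gives
$$0\le\delta_t\le\ell_t(w_t)-\ell_t(w_t^+).\tag{3}$$
Put $\Delta_t=\sum_{i\le t}\delta_i=\omega s_{t+1}$. Since $\mathbb E_t\ell_t(w_t)=\mathbb E_t\delta_t+\Phi_{s_t}(F_t)-\Phi_{s_t}(F_{t-1})$, Lemma 1 gives the first of the relations
$$
\mathbb E\,\mathrm{Regret}_T\le2\,\mathbb E\Delta_T,\qquad
\Delta_T^2=\sum_{t=1}^T(2\omega s_t\delta_t+\delta_t^2).\tag{4}
$$
The second follows by expanding $\Delta_t^2-\Delta_{t-1}^2$. Lemma 2 gives $s_t\mathbb E_t\delta_t\le L_t^2\omega/2$, which also holds when $s_t=0$. By (2) and (3), $\delta_t^2\le2\pi\omega^2L_t^2$. Hence $\mathbb E\Delta_T^2\le(1+2\pi)\omega^2\sum_tL_t^2$, and Jensen's inequality proves (b).

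(c) The number $\delta_t$ is the suboptimality of $w_t$ for $F_t-s_t\langle g_t,\cdot\rangle$. For $t>T_0$, strong convexity and (3) give
$$\tfrac{\mu_t}2\|w_t-w_t^+\|^2\le\delta_t\le L_t\|w_t-w_t^+\|.$$
So $\delta_t\le2L_t^2/\mu_t$. Bound $\mathbb E\Delta_{T_0}$ as in (b) and apply (4). ∎

### 4.3 Fast Rates without Convexity

In this subsection $T\ge2$, $\mathcal K\subset\{w\in\mathbb R^d:\|w\|\le R\}$, and $0\le\ell_t\le M$ on $\mathcal K$. We use maps $\phi$ of constant norm $r$, and set
$$\bar\omega=\omega+r\sqrt{2\ln T}.$$

Our first result covers task streams that some meta-learner fits well. Such bounds are known for smooth convex losses [18] and for certain finite classes with an oracle [19].

**Theorem 2.** *Let each $\ell_t$ be nonnegative and $\beta$-smooth on $\mathbb R^d$. Run the self-tuned version with $\phi(w)=(w,\sqrt{R^2-\|w\|^2})$, so that $r=R$ and $\omega\le\omega(\mathcal K)+R$. With $F^\star=\mathbb E\min F_T$,*
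$$\mathbb E\,\mathrm{Regret}_T\le8\sqrt{\beta\omega\bar\omega\,(F^\star+M)}+64\beta\omega\bar\omega .$$

The second result needs no good fit. It uses the curvature of the loss in the model's *output*.

**Assumption 2.** Each $\ell_t$ is $L$-Lipschitz and has the form $c_t(h_t(w))$. The prediction $h_t(w)$ lies in a convex set and can be computed before the test labels are seen. The function $e^{-\kappa c_t}$ is concave on that set, for a given $\kappa>0$.

Cross-entropy averaged over a test set has $\kappa=1$, because the geometric mean is concave. Mean squared error with outputs and labels in $[-1,1]$ has $\kappa=1/8$. The map $h_t$ may be any adapted network for which $\ell_t$ is bounded and Lipschitz.

We perturb with random Fourier features [20]. Set
$$\varepsilon=\frac M{L\sqrt T},\qquad N=1+56T\sqrt d\,\Big(1+\frac R\varepsilon\Big),\qquad k=\lceil50(d+1)\ln N\rceil .$$
Before the first round, draw independent $\theta_1,\dots,\theta_k\sim N(0,4\varepsilon^{-2}I_d)$, and let
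$$\phi(w)=k^{-1/2}\big(\cos\langle\theta_j,w\rangle,\ \sin\langle\theta_j,w\rangle\big)_{j\le k}.\tag{5}$$
This map has $r=1$.

**Theorem 3.** *Let Assumption 2 hold and put $B=\max\{M,1/\kappa\}$. In each round, draw $w_t,w_t'$ independently from the fixed version, with the map (5) and $s=96B\bar\omega$. Predict $\hat h_t=\frac12(h_t(w_t)+h_t(w_t'))$. Then*
$$
\mathbb E\Big[\sum_{t=1}^Tc_t(\hat h_t)-\min F_T\Big]\le384Bk+3M=O\Big(Bd\,\ln\big(dT(1+LR/M)\big)\Big).
$$

An ensemble of two thus attains the $d\log T$ rate of aggregation over all of $\mathcal K$. That rate is optimal already for linear regression [13]. The use of two-point averages to gain a variance term is familiar from statistical aggregation [21].

We need a localized form of Lemma 2 and one property of (5). The Appendix proves both.

**Lemma 3.** *Let $\|\phi\|\equiv r$, let $F$ be continuous, and let $0\le\ell\le M$.*

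*(a) If $|\sqrt{\ell(x)}-\sqrt{\ell(y)}|\le\sqrt{\beta/2}\,\|\phi(x)-\phi(y)\|$ on $\mathcal K$, then*
$$\Gamma_s(F,\ell)\le\frac{\beta\bar\omega}s\Big(\mathbb E\ell(w_g)+\frac{2M}T\Big).$$

*(b) Suppose $\ell$ is $L$-Lipschitz, $s\ge96M\bar\omega$, and*
$$\|\phi(x)-\phi(y)\|\ge\tfrac12\min\{1,\|x-y\|/\varepsilon\}\quad\text{for all }x,y\in\mathcal K.\tag{6}$$
*Then $\Gamma_s(F,\ell)\le\frac{16\bar\omega}s\big(\operatorname{Var}\ell(w_g)+3M^2/T\big)$.*

**Lemma 4.** *The map (5) satisfies (6) with probability at least $1-2/T$.*

*Proof of Theorem 2.* A nonnegative $\beta$-smooth function satisfies $\|\nabla\ell_t\|^2\le2\beta\ell_t$, so $\sqrt{\ell_t}$ is $\sqrt{\beta/2}$-Lipschitz. Since $\phi$ does not shrink distances, Lemma 3(a) applies. Factoring (3) as a difference of squares and using (2) gives $\delta_t^2\le4\pi\beta\omega^2\ell_t(w_t)$.

Let $X=\mathbb E\,\mathrm{Regret}_T$, so that $\mathbb E\sum_t\ell_t(w_t)=X+F^\star$. By (4),
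$$
\mathbb E\Delta_T^2\le2\beta\omega\bar\omega(X+F^\star+2M)+4\pi\beta\omega^2(X+F^\star)\le16\beta\omega\bar\omega(X+F^\star+M).
$$
Thus $X\le8\sqrt{\beta\omega\bar\omega(X+F^\star+M)}$. Solving for $X$ gives the claim. ∎

*Proof of Theorem 3.* The function $e^{-c_t/B}$ is concave because $1/B\le\kappa$. Write $a=\ell_t(w_t)$ and $a'=\ell_t(w_t')$. Since $\ln\cosh u\ge u^2/3$ for $|u|\le1/2$,
$$
c_t(\hat h_t)\le\frac{a+a'}2-B\ln\cosh\frac{a-a'}{2B}\le\frac{a+a'}2-\frac{(a-a')^2}{12B}.
$$
In particular $c_t(\hat h_t)\le M$, so by Lemma 4 the failure of (6) adds at most $2M$ to the expected regret.

Suppose (6) holds. The display gives $\mathbb E_tc_t(\hat h_t)\le\mathbb E_ta-\operatorname{Var}_t(a)/(6B)$. Lemma 3(b) gives
$$
\mathbb E_ta\le\Phi_s(F_t)-\Phi_s(F_{t-1})+\frac{\operatorname{Var}_t(a)}{6B}+\frac{M^2}{2BT}.
$$
The variances cancel, and Lemma 1 bounds the expected regret by $96B\omega\bar\omega+M/2$. Finally, $\omega\le\mathbb E\|g\|\le\sqrt{2k}$ and $\ln T\le k$, so $\omega\bar\omega\le4k$. ∎

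## 5. Lower Bounds

### 5.1 The Minimax Regret of Every Domain

For a finite metric space $S$, Talagrand's functional is
$$\gamma_2(S)=\inf\max_{x\in S}\sum_{n\ge0}2^{n/2}\operatorname{diam}A_n(x).$$
The infimum runs over successively finer partitions, with one cell at level $0$ and at most $2^{2^n}$ cells at level $n$. The set $A_n(x)$ is the level-$n$ cell containing $x$.

**Theorem 4.** *For every compact metric space $\mathcal K$ and every $T\ge1$,*
$$c\,\gamma\sqrt T\le\mathcal V_T(\mathcal K)\le C\gamma\sqrt T,\qquad\text{where }\gamma=\sup\{\gamma_2(S):S\subset\mathcal K,\ |S|\le9^T\}.$$
*For every compact $\mathcal K\subset\mathbb R^d$ and every $T\ge d$,*
$$c\,\omega(\mathcal K)\sqrt T\le\mathcal V_T(\mathcal K)\le2\,\omega(\mathcal K)\sqrt T.$$
*The lower bounds hold even for i.i.d. losses.*

For convex losses on a convex set, the minimax regret has order $\operatorname{diam}(\mathcal K)\sqrt T$. For $T\ge d$, dropping convexity therefore costs a factor of order $\omega(\mathcal K)/\operatorname{diam}(\mathcal K)$.

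We use the following published results.

**Lemma 5** ([22, Chapter 2]; (b) is a special case of Theorem 2.3.16 there).

*(a) Every finite $S\subset\mathbb R^d$ has $\omega(S)\le C\gamma_2(S)$.*

*(b) Let $J\ge0$ be a function on the subsets of a finite metric space $S$, nondecreasing under inclusion, and let $\lambda>0$. Suppose that*
$$J\Big(\bigcup_iH_i\Big)\ge\lambda a2^{n/2}+\min_iJ(H_i)\tag{7}$$
*whenever $n\ge1$, $a>0$, the $2^{2^n}$ points $z_i\in S$ are pairwise at least $a$ apart, and each nonempty $H_i\subset S$ lies within distance $a/8$ of $z_i$. Then $\gamma_2(S)\le C(J(S)/\lambda+\operatorname{diam}S)$.*

Call a random $1$-Lipschitz function $f$ on $\mathcal K$ *symmetric* if its law has finite support and equals that of $-f$. Define
$$J(A)=\sup_{f\text{ symmetric}}\mathbb E\max_{x\in A}\sum_{t=1}^Tf_t(x),$$
where the $f_t$ are independent copies of $f$.

**Lemma 6.** *If $S\subset\mathcal K$ and $|S|\le9^T$, then $J$ satisfies (7) on $S$ with $\lambda=\sqrt T/16$. Moreover, $J(S)\ge\operatorname{diam}(S)\sqrt T/4$.*

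*Proof of Theorem 4.* First, every learner has expected loss zero against $\ell_t=-f_t$, so $\mathcal V_T(\mathcal K)\ge J(S)$. Lemmas 5(b) and 6 give $J(S)\ge c\gamma_2(S)\sqrt T$ whenever $|S|\le9^T$. This is the general lower bound.

Second, build $S$ by repeatedly adding a point farthest from those already chosen, until $|S|=9^T$ or $S=\mathcal K$. Let $e$ be its covering radius. The points of $S$ are pairwise at least $e$ apart. If $e>0$, choose $n$ with $T<2^n\le2T$. Every level-$n$ partition then has a cell containing two points, so $\gamma_2(S)\ge e\sqrt T$. Restricting the comparator to $S$ thus costs at most $eT\le\gamma\sqrt T$.

Take optimal partitions of $S$, which we may assume end in singletons. With orthonormal vectors $u_{n,A}$, define
$$\phi(x)=\sum_{n\ge1}\operatorname{diam}(A_{n-1}(x))\,u_{n,A_n(x)}.$$
If $x$ and $y$ are first separated at level $n$, then $\|\phi(x)-\phi(y)\|\ge\operatorname{diam}A_{n-1}(x)\ge\operatorname{dist}(x,y)$. So Assumption 1 holds with $L_t=1$. A union bound shows that $Z=\max_{n,A}2^{-n/2}|\langle g,u_{n,A}\rangle|$ has $\mathbb EZ\le C$. Also $\langle g,\phi(x)\rangle\le\sqrt2\,Z\gamma_2(S)$ for every $x$. Theorem 1(a), applied on $S$, gives the general upper bound.

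Finally, let $\mathcal K\subset\mathbb R^d$ and $D=\operatorname{conv}(\mathcal K-\mathcal K)$. Take a maximal $\frac14$-separated set $S\subset\mathcal K$ in the norm with unit ball $D$. A volume comparison in the span of $D$ gives $|S|\le9^d\le9^T$. Since $\mathcal K\subset S+D/4$ and $\omega(D)=2\omega(\mathcal K)$, we have $\omega(S)\ge\omega(\mathcal K)/2$. Lemma 5(a) now gives $\gamma\ge c\,\omega(\mathcal K)$. The upper bound is Theorem 1(a). ∎

Any loss is the meta-loss of a task with constant training loss, so these bounds apply to Algorithm 1. On the unit ball they persist under the smoothness assumptions of [3]; see the end of Appendix A.5.

### 5.2 Linear Perturbations Cannot Give Logarithmic Regret

Let $\mathcal K$ be the unit ball of $\mathbb R^d$. Round $t$ has a $1$-Lipschitz model $h_t:\mathcal K\to[-1,1]$ and a label $y_t\in[-1,1]$. The learner predicts any number $\hat y_t$, then sees $y_t$ and pays $(\hat y_t-y_t)^2$. It competes with $\min_w\sum_t(h_t(w)-y_t)^2$.

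Before predicting, it can access $h_1,\dots,h_t$ through two kinds of query:

- It can evaluate them at a point of its choice.
- It can request a minimizer of $\Psi(h_1(w),\dots,h_t(w))-\langle v,w\rangle$, for any continuous $\Psi$ and any vector $v$. The environment breaks ties.

The second kind allows arbitrary reweighting and relabeling of the data.

**Theorem 5.** *Let $d\ge10+\log_2T$. Every learner that makes at most $2^d$ queries has expected regret at least $c\sqrt T$ on some instance.*

For $d$ a large multiple of $\log T$, this covers any given polynomial number of queries, while Theorem 3 gives regret $O(\log^2T)$. As in [9], we hide good models among useless ones. Here the models that know the current label lie inside the convex hull of models that do not.

Set $n=\lfloor\sqrt T\rfloor$, $\rho^2=1/(8(n+1))$ and $\eta=2^{-11}\rho$. Let $P$ be a maximal $8\eta$-separated subset of the unit sphere. Give each point of $P$, independently, at most one *mark* $(j,e)\in\{1,\dots,n+1\}\times\{\pm1\}$, where each mark has probability $4^{-d}$. We call $j$ the *layer* of the mark.

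**Lemma 7.** *With probability at least $15/16$, for every mark and every unit vector $u$, some point with that mark lies within $2\rho$ of $u$. The probability that layer $n+1$ is empty is at most $e^{-2^d}$.*

*Proof of Theorem 5.* First we define the instance. Draw independent uniform signs $\sigma_1,\dots,\sigma_n$, and put $r_j=\frac12-2j\rho^2\in[\frac14,\frac12]$. A point $p$ with mark $(j,e)$ carries a *bump*, the closed ball of radius $\eta$ about $z=r_jp$. On it, set
$$(H_1,\dots,H_n)(w)=(\eta-\|w-z\|)\,(\sigma_1,\dots,\sigma_{j-1},e,0,\dots,0),$$
keeping only the first $n$ entries. Outside the bumps, set all $H_i=0$. The segments $[p/4,p/2]$ of distinct points of $P$ are at least $2\eta$ apart. So the bumps have disjoint interiors, and each $H_i$ is $1$-Lipschitz.

There are $n$ phases of $n$ rounds. In phase $j$, $h_t=H_j$, and the labels are independent signs with mean $\eta\sigma_j$. Any remaining rounds have $h_t=0$ and $y_t=0$, and cannot reduce the regret.

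Second, let $W_j$ be the union of the unit sphere and the bumps of layers at most $j$. On the event of Lemma 7, every optimization query in phase $j$ has a minimizer in $W_j$. To see this, we match each $w\notin W_j$ with a point of $W_j$ that has the same values $H_1,\dots,H_j$ and at least the same inner product with $v$.

- If $w$ is in no bump, use a maximizer of $\langle v,\cdot\rangle$ on the unit sphere.
- If $w$ is in a bump of a later layer with center $z$, choose a bump with mark $(j,\sigma_j)$ whose center $z'$ satisfies
$$\langle v,z'\rangle\ge r_j(1-2\rho^2)\|v\|\ge r_{j+1}\|v\|\ge\langle v,z\rangle.$$
Then use $w-z+z'$.

Third, consider a simulation in which, during phase $j$, all bumps of later layers are deleted. Optimization queries are answered over $W_j$ with a fixed tie-breaking rule. If the transcript becomes inconsistent, the learner stops querying and predicts $0$. On the event of Lemma 7, let the real oracle use the same rule. The two runs then agree until an evaluation query falls in the interior of a deleted bump.

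A query point is at distance less than $\eta$ from at most one segment $[p/4,p/2]$. Condition on the signs, the labels, the learner's randomness and the marks of layers at most $j$. These determine the simulation through phase $j$. The conditional probability that $p$ has a later mark is at most $4(n+1)4^{-d}$. Over $2^d$ queries, this sums to less than $1/16$. Hence the runs agree with probability at least $7/8$.

Finally, a simulated prediction in phase $j$ depends on $\sigma_j$ only through fewer than $n$ labels. Their two possible laws have Kullback–Leibler divergence at most $3n\eta^2\le1/2$. By Pinsker's inequality, $\sigma_j\hat y_t\le0$ with probability at least $1/4$ in the simulation, and so at least $1/8$ in the real run. Thus
$$\mathbb E[(\hat y_t-y_t)^2-(\eta\sigma_j-y_t)^2]=\mathbb E(\hat y_t-\eta\sigma_j)^2\ge\eta^2/8 .$$
The center of any bump of layer $n+1$ predicts $\eta\sigma_j$ in every phase $j$. The expected regret is therefore at least $n^2\eta^2/8-4Te^{-2^d}\ge c\sqrt T$. ∎

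## 6. Conclusion

For Lipschitz meta-losses and $T\ge d$, a learner that can retrain offline with a random linear term matches the best possible regret on its domain, up to a universal constant. With curved output losses, two retrainings with Fourier perturbations restore the logarithmic rate that [2] obtained under strong convexity.

The guarantees rely on global offline optimization, which the reduction in [3] shows to be unavoidable for (1). The Fourier perturbation may make the offline problem harder in practice, and we have not tested the algorithms empirically. When $T<d$, our optimal learner for a general domain works on an exponentially large net. We leave open whether the linear oracle alone is optimal on every domain in that regime.

## A. Appendix

### A.1 Proof of Lemma 1

Evaluating at a minimizer of $F$ gives $\Phi_s(F)\le\min F$. Also $\Phi_s(0)=-s\omega$. For $s'\ge s$,
$$V_{s'}(F,g)\ge V_s(F,g)-(s'-s)\max_w\langle g,\phi(w)\rangle,$$
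so $\Phi_s(F)-\Phi_{s'}(F)\le(s'-s)\omega$. The sum in the lemma equals
$$\Phi_{s_T}(F_T)-\Phi_{s_1}(0)+\sum_{t<T}[\Phi_{s_t}(F_t)-\Phi_{s_{t+1}}(F_t)],$$
which is at most $\min F_T+s_1\omega+(s_T-s_1)\omega$. ∎

### A.2 Proof of Lemma 2

The function $g\mapsto-V_s(F,g)$ is finite and convex, so it is differentiable almost everywhere. Every minimizer $w$ gives it the subgradient $s\phi(w)$. As $\phi$ is one-to-one, $w_g$ is almost surely unique.

Fix a probability measure $\nu$ with full support on $\mathcal K$. For $b>0$ and $\tau\in[0,1]$, let $p_\tau$ be the probability measure
$$p_\tau(dw)=Z_\tau^{-1}\exp\big(b[s\langle g,\phi(w)\rangle-F(w)-\tau\ell(w)]\big)\,\nu(dw),$$
and write $p_\tau[\cdot]$ for its averages. The function $f_b(\tau)=-b^{-1}\mathbb E\ln Z_\tau$ satisfies
$$f_b'(\tau)=\mathbb E\,p_\tau[\ell],\qquad -f_b''(\tau)=Q_b(\tau):=b\,\mathbb E\operatorname{Var}_{p_\tau}(\ell).$$
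As $b\to\infty$, $-b^{-1}\ln Z_\tau$ tends to $V_s(F+\tau\ell,g)$, and $p_0$ almost surely tends weakly to the point mass at $w_g$. Dominated convergence and Taylor's formula give
$$\Gamma_s(F,\ell)=\lim_{b\to\infty}\big[f_b'(0)-f_b(1)+f_b(0)\big]=\lim_{b\to\infty}\int_0^1(1-\tau)Q_b(\tau)\,d\tau.\tag{8}$$

Let $a\ge0$ be a continuous function on $\mathcal K$ such that
$$(\ell(x)-\ell(y))^2\le(a(x)+a(y))\,\|\phi(x)-\phi(y)\|^2\quad\text{for all }x,y.\tag{9}$$
Double integrals below are against $p_\tau(dx)\,p_\tau(dy)$. By (9) and symmetry,
$$\operatorname{Var}_{p_\tau}(\ell)=\tfrac12\iint(\ell(x)-\ell(y))^2\le\iint a(x)\|\phi(x)-\phi(y)\|^2 .$$
The vector field $g\mapsto p_\tau[a\phi]$ is bounded and has bounded derivatives. Its divergence is
$$bs\iint a(x)\langle\phi(x),\phi(x)-\phi(y)\rangle.$$
If $a$ is constant, or if $\|\phi\|$ is constant, this equals $\frac{bs}2\iint a(x)\|\phi(x)-\phi(y)\|^2$. Gaussian integration by parts identifies the expected divergence with $\mathbb E\langle g,p_\tau[a\phi]\rangle$. In either case, writing $G=\max_w\langle g,\phi(w)\rangle$, we obtain
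$$Q_b(\tau)\le\frac2s\,\mathbb E\langle g,p_\tau[a\phi]\rangle\le\frac2s\,\mathbb E\big[G\,p_\tau[a]\big].\tag{10}$$
Take $a\equiv L^2/2$. Then $Q_b\le L^2\omega/s$, and (8) proves the lemma. ∎

### A.3 Proof of Lemma 3

The variable $G$ is an $r$-Lipschitz function of $g$ with mean $\omega$. By Gaussian concentration and $r\le\bar\omega$,
$$\mathbb E(G-\bar\omega)_+\le r\int_{\sqrt{2\ln T}}^\infty e^{-u^2/2}\,du\le\frac{2\bar\omega}T.$$
So for any $a$ satisfying (9), inequality (10) gives
$$Q_b(\tau)\le\frac{2\bar\omega}s\Big(\mathbb E\,p_\tau[a]+\frac{2\max a}T\Big).\tag{11}$$

(a) The function $a=\beta\ell$ satisfies (9), since $(\sqrt{\ell(x)}+\sqrt{\ell(y)})^2\le2(\ell(x)+\ell(y))$. Concavity of $f_b$ gives $\mathbb E\,p_\tau[\ell]\le\mathbb E\,p_0[\ell]$, and the right side tends to $\mathbb E\ell(w_g)$. Now apply (11) and (8).

(b) Let $\mu=\mathbb E\ell(w_g)$ and $a=8(\ell-\mu)^2+2M^2/T$. We check (9) using (6).

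- If $\|x-y\|\ge\varepsilon$, then $\|\phi(x)-\phi(y)\|^2\ge1/4$, while $(\ell(x)-\ell(y))^2\le2(\ell(x)-\mu)^2+2(\ell(y)-\mu)^2$.
- Otherwise, $(\ell(x)-\ell(y))^2\le4L^2\varepsilon^2\|\phi(x)-\phi(y)\|^2$, and $L^2\varepsilon^2=M^2/T$.

Put $u(\tau)=\mathbb E\,p_\tau[(\ell-\mu)^2]+3M^2/T$. Since $\max a\le9M^2$, (11) gives $Q_b\le16\bar\omega u/s$. Differentiating,
$$u'(\tau)=-\frac b2\,\mathbb E\iint(\ell(x)-\ell(y))^2\,(\ell(x)+\ell(y)-2\mu)\le2MQ_b(\tau)\le\frac{u(\tau)}3.$$
Hence $u(\tau)\le2u(0)$ on $[0,1]$, and the integral in (8) is at most $16\bar\omega u(0)/s$. As $b\to\infty$, $u(0)$ tends to $\operatorname{Var}\ell(w_g)+3M^2/T$. ∎

### A.4 Proof of Lemma 4

Let $q(z)=k^{-1}\sum_j\cos\langle\theta_j,z\rangle$. Then $\|\phi(x+z)-\phi(x)\|=\sqrt{2-2q(z)}=:\psi(z)$ for all $x,z\in\mathbb R^d$. By the triangle inequality, $\psi$ is subadditive.

On the annulus $\varepsilon\le\|z\|\le2R+2\varepsilon$ we have $\mathbb Eq(z)=e^{-2\|z\|^2/\varepsilon^2}<1/7$. The annulus contains a net of radius $\varepsilon/(14T\sqrt d)$ with at most $N^d$ points. By Hoeffding's inequality, $q\le1/7+1/5$ on this net, except with probability $N^de^{-k/50}\le1/T$. By Markov's inequality, the Lipschitz constant of $q$ is at most $k^{-1}\sum_j\|\theta_j\|\le2T\sqrt d/\varepsilon$, except with probability $1/T$.

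Outside these two events, $q\le2/7+1/5<1/2$ on the whole annulus, so $\psi\ge1$ there. For $0<\|z\|<\varepsilon$, take $j=\lceil\varepsilon/\|z\|\rceil$. Then $jz$ lies in the annulus, and $\psi(z)\ge\psi(jz)/j\ge\|z\|/(2\varepsilon)$. ∎

### A.5 Proof of Lemma 6

Let $1\le k\le T$. Draw independent uniform indices $i_t\in\{1,\dots,k\}$ and signs $\xi_t$, and put $Y_i=\sum_t\xi_t\mathbf 1\{i_t=i\}$. Then $\mathbb EY_i^2=T/k$ and $\mathbb EY_i^4\le T/k+3(T/k)^2\le4(T/k)^2$. Hölder's inequality gives $\mathbb E|Y_i|\ge\frac12\sqrt{T/k}$. Therefore
$$\mathbb E\max_{v\in\{\pm1\}^k}\sum_t\xi_tv_{i_t}=\sum_i\mathbb E|Y_i|\ge\tfrac12\sqrt{kT}.\tag{12}$$
Take $f=\xi\operatorname{dist}(x_0,\cdot)$, where $x_0$ is an endpoint of a diameter of $S$. The case $k=1$ of (12) gives $J(S)\ge\operatorname{diam}(S)\,\mathbb E(\sum_t\xi_t)_+\ge\operatorname{diam}(S)\sqrt T/4$.

Now take sets as in (7), and put $k=\min\{2^n,T\}$. Since $2^{2^n}\le9^T$, we have $k\ge2^n/4$. Index $2^k$ of the sets by $v\in\{\pm1\}^k$. Choose independent symmetric functions $f^v$, each attaining $J(H_v)$ up to an arbitrarily small error. With an independent uniform index $i$ and sign $\xi$, define
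$$f(x)=\tfrac a4\,\xi v_i+f^v(x)-f^v(z_v),\qquad x\in H_v .$$
This function is $1$-Lipschitz within each set. Points of different sets are at least $3a/4$ apart, and their values differ by at most $a/2+a/4$. So $f$ is $1$-Lipschitz on the union. Extend it to $\mathcal K$ by
$$x\mapsto\tfrac12\min_y\{f(y)+\operatorname{dist}(x,y)\}+\tfrac12\max_y\{f(y)-\operatorname{dist}(x,y)\},$$
where $y$ ranges over the union. The extension is $1$-Lipschitz and commutes with negation, so it is symmetric.

Given $T$ copies of $f$, first select $v$ to maximize $\sum_t\xi_tv_{i_t}$, and then maximize over $H_v$. The selected $v$ is independent of all the inner functions, and each $f^v(z_v)$ has mean zero. By (12),
$$J\Big(\bigcup_vH_v\Big)\ge\frac a8\sqrt{kT}+\min_vJ(H_v)\ge\frac{\sqrt T}{16}\,a2^{n/2}+\min_vJ(H_v).$$
Monotonicity of $J$ gives (7). ∎

*Smooth losses on the ball.* Let $k=\min\{d,T\}$, and choose $2^k$ points $z_v$ in the unit ball, pairwise at least $1/2$ apart. Let $\chi$ be a smooth radial bump with a fixed profile, radius $1/4$ and $\chi(0)=1$. The losses $\ell_t(w)=-\xi_t\sum_vv_{i_t}\chi(w-z_v)$ and their first three derivatives are bounded by universal constants. By (12), they force expected regret at least $\frac12\min\{\sqrt{dT},T\}$.

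### A.6 Proof of Lemma 7

By maximality, $P$ is an $8\eta$-net of the sphere. A volume comparison gives $|P|\le\eta^{-d}$.

Fix $p\in P$. The part of the sphere within $\rho/2$ of $p$ projects onto a subset of $p^\perp$ that contains a ball of radius $\rho/4$. That ball is covered by balls of radius $8\eta$ around the projections of the points of $P$ within $\rho$ of $p$. So there are at least $(\rho/(32\eta))^{d-1}=64^{d-1}\ge8^d$ such points. A given mark is absent from all of them with probability at most $(1-4^{-d})^{8^d}\le e^{-2^d}$. This proves the second claim.

Since $8(n+1)\le2^d$ and $d\ge10$, the probability that some mark is absent within $\rho$ of some $p\in P$ is at most
$$2(n+1)\eta^{-d}e^{-2^d}\le2^{12d+d^2/2}e^{-2^d}<1/16 .$$
Every unit vector is within $8\eta\le\rho$ of $P$, which proves the first claim. ∎
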